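# Content Recommendation Without Tracking: The Value of the Reader's Past Path

Claude

*Autonomous unpublished manuscript*

## Abstract

If readers ignore links to articles they have already read, an optimal content recommender must track each reader's path. We ask how much is lost by a *link graph*, which shows one fixed list of at most $\ell\ge2$ links on each page. We use the logit model of clickability and engageability of Besbes, Gur and Zeevi, without position effects. When clicks have equal value and every page generates a click with probability at most $\bar p$, the worst-case relative loss is $\bar p/\ell$ to first order. When visits are long, and the article parameters and the number of topics are bounded, some link graph asymptotically earns at least a fraction $\rho\approx0.674$ of the optimum, for any distribution of landing pages. The graph uses the reader's own memory as a counter. No larger constant holds for all $\ell$. For large $\ell$, the constant essentially cannot be improved even by a cookie whose length in bits is a small multiple of $\ell$, whereas a large multiple of $\ell$ recovers nearly the whole optimum. With unrestricted interactions between articles, link graphs have no constant guarantee.

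KEYWORDS: content recommendation, multinomial logit, memoryless policies, value of information, path data.

## 1 Introduction

### 1.1 Background and motivation

The links at the bottom of an online article lead to other articles, which carry links of their own. Besbes, Gur and Zeevi (2016), henceforth BGZ, model the resulting visit as a dynamic program. They describe an article by its *clickability*, which attracts clicks to it, and its *engageability*, which generates clicks from it. They show that a provider gains by anticipating the reader's future path.

Their formulation also relies on the reader's past path. Articles leave the available set once they are read, so the state includes the whole reading history. This is the source of the exponential state space, and it requires the provider to follow the reader from page to page. Yet BGZ note that the service is mostly not subscription-based, and the procedure they test in the field ranks articles by aggregate statistics. A provider that serves cached pages, or whose readers decline tracking, has no history to use.

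**Main questions.** How much of the optimal value survives if every reader of a page sees the same links? How much must be remembered about a reader to recover the rest? The difficulty is that forgetting can end a visit. If all the links on a page lead to articles already read, the reader leaves, and a long visit offers many occasions for this to happen.

### 1.2 Main contributions

Throughout, pages carry at most $\ell\ge2$ links, there are no position effects, and links to articles already read are ignored.

**Short visits.** Suppose clicks have equal value and the click probability on every page is at most $\bar p$. The best link graph then loses at most a fraction $\bar p/\ell+O(\bar p^2)$ of the optimum, and the first-order term is exact in the worst case (Proposition 1).

**A sharp constant for long visits.** Suppose the article parameters and the number of topics are bounded. As the optimal value grows, some link graph earns at least a fraction $\rho-o(1)$ of it (Proposition 2). The constant $\rho$ is defined by a differential equation. We prove that $\rho\ge2/3$, and numerically $\rho\approx0.674$. The bounds on the parameters affect only how long visits must be, and do not affect $\rho$. The constant is sharp in the limit of large $\ell$ (Proposition 4).

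**The amount of memory that matters.** In the same regime, a cookie of $O(\ell)$ bits earns a fraction $1-\varepsilon$ of the optimum (Proposition 3). The number of bits depends on $\varepsilon$ and on the parameter bounds, but not on the catalog size or the visit length. For large $\ell$, a cookie of $o(\ell)$ bits has the same worst-case ratio as no cookie (Proposition 4).

**The role of the content space.** If the attraction of a link may depend arbitrarily on the pair of articles, the best link graph can earn an arbitrarily small fraction of the optimum, even in long visits (Proposition 5).

### 1.3 Relation to literature

**Recommendation along a path.** BGZ compare look-ahead depths among policies that all know the reading history. We allow unlimited look-ahead and restrict that knowledge. Links have also been optimized for Markovian surfers (Fercoq et al. 2013, Giannakas et al. 2021). There the current page is a sufficient state, so the present question does not arise. Ariu et al. (2020) forbid repeated recommendations, but study learning by a provider who knows the history. We know of no earlier comparison between link graphs and optimal policies in the BGZ model.

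**Limited information.** Memoryless policies can perform poorly under partial observation (Littman 1994, Singh et al. 1994). Storing state in the environment is a known remedy (Peshkin et al. 1999), and our counter is an instance of that idea. Our results are akin to adaptivity gaps (Dean et al. 2008, Asadpour and Nazerzadeh 2016). A nonadaptive policy in that literature can at least follow a schedule. A link graph does not know the step number, and one graph must serve all landing pages.

**Techniques.** Our upper bound on the optimum parallels the relaxation of parallel machines to one fast machine (see Chekuri et al. 2001). The order in which articles are offered follows Koopman's (1957) allocation of search effort. Constants obtained by equalizing a guarantee through a differential equation are familiar from prophet inequalities (Kertz 1986). The impossibility results use Maurey's sampling argument (Pisier 1981).

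**Structure of the paper.** §2 formulates the problem and treats short visits, §3 treats long visits, and §4 concludes. Auxiliary results appear in Appendix A and proofs in Appendix B.

## 2 Recommending with limited memory

### 2.1 Formulation

A catalog contains $n$ articles, and a click on article $y$ is worth $w_y>0$. The reader lands on an article drawn from a known distribution $\nu$. She makes at most $T$ clicks, where $T=\infty$ is allowed. An *assortment* is a set of at most $\ell\ge2$ articles.

Suppose the reader is on page $x$, has read the set $S\ni x$, and is shown the assortment $A$. She clicks on $y\in A\setminus S$ with probability

$$\frac{\phi_{xy}}{1+\Phi},\qquad \Phi=\sum_{y'\in A\setminus S}\phi_{xy'},$$

and otherwise leaves. The numbers $\phi_{xy}>0$ are called *attractions*. We write $V^*$ for the optimal expected value of the visit when the provider observes the whole history.

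**The content space.** In the BGZ model, with a fixed reader type and no position effects,

$$\phi_{xy}=\exp\{\alpha+\beta_x+\gamma_y+\mu_{x,y}\}.\tag{1}$$

Here $\beta_x$ is engageability, $\gamma_y$ is clickability, and $\mu_{x,y}$ depends only on the topics of $x$ and $y$. Let $\mathcal I(R,K,\ell)$ be the class of instances of (1) that have at most $K$ topics and in which all of $|\beta_x|$, $|\gamma_x|$, $|\mu_{x,y}|$ and $|\log w_x|$ are at most $R$. The intercept $\alpha$ is unrestricted, as are $n$, $T$ and $\nu$.

**Memory.** A *$b$-bit policy* keeps a cookie $c\in\{0,1\}^b$, initially zero. It shows an assortment $A(x,c)$ on page $x$. After a click on $y$, it updates the cookie as a function of $(x,c,y)$. Let $V_b$ be the best value of such a policy. A $0$-bit policy is a *link graph*, and $V_0\le V_b\le V^*$.

Randomizing independently at each page view adds nothing. A page is viewed at most once per visit, so all the random choices can be made in advance.

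### 2.2 Short visits

**Proposition 1 (Short visits)** *Let $w\equiv1$. Let the attractions be arbitrary, subject to every assortment on every page being clicked with probability at most $\bar p<1$. Then*

$$V_0\ge\Big(1-\frac{\bar p}{\ell}-\frac{2\bar p^2}{1-\bar p}\Big)V^*.$$

*As $\bar p\to0$, the coefficient $1/\ell$ cannot be reduced, even under (1) with one topic and equal engageability.*

For six links and $\bar p=0.1$, the loss is below 4 percent. Its leading term comes from showing the reader a link back to her landing page.

## 3 The value of the past path in long visits

### 3.1 A guarantee for link graphs

Lemma 1 in Appendix A shows that the equation

$$D'(t)=D(t)-\frac{t}{t+D(t)},\qquad t\ge0,\tag{2}$$

has exactly one solution with values in $(0,1]$. Define

$$\rho=\frac1{1+D(0)}.$$

The lemma also gives $2/3\le\rho\le8/11$. Numerical integration gives $\rho\approx0.674$, a value that no proof below relies on.

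**Proposition 2 (Performance of link graphs)** *For every $R$, $K$, $\ell\ge2$ and $\varepsilon>0$ there is a constant $C$ such that every instance in $\mathcal I(R,K,\ell)$ satisfies*

$$V_0\ge(\rho-\varepsilon)V^*-C.$$

The construction has three parts.

**Chains.** Arrange blocks of $\ell$ similar articles in a row, and let every page link to the whole next block. A pass along this chain reads one article from each block. Whatever the reader chooses, $\ell$ passes are possible without meeting a dead end. Successive passes offer $\ell,\ell-1,\dots,1$ unread links per page.

**A schedule.** Later passes are more likely to lose the reader, so they should be interleaved with early passes along other chains. Equation (2) determines an interleaving that preserves the same fraction of every part of the optimal value.

**A counter.** Following a schedule seems to require memory, and the reader supplies it. Consider a run of pages, each of which links to the next page and to a common article $z$. If $z$ is unread, a reader who keeps clicking is very likely to leave the run for $z$. If $z$ has been read, she stays on the run. Concatenating such runs sends her to the first unread article on a prescribed list, and this article identifies the next pass.

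### 3.2 How much memory is needed

**Proposition 3 (Linear memory suffices)** *For every $R$, $K$ and $\varepsilon>0$ there is an integer $\kappa$ with the following property. For every $\ell\ge2$ there is a constant $C$ such that every instance in $\mathcal I(R,K,\ell)$ satisfies*

$$V_{\kappa\ell}\ge(1-\varepsilon)V^*-C.$$

**Proposition 4 (Sublinear memory does not help)** *For every $\varepsilon>0$ there are $R$, $\kappa'>0$ and $\ell_0$ with the following property. For every $\ell\ge\ell_0$, the class $\mathcal I(R,1,\ell)$ contains instances with arbitrarily large $V^*$ on which*

$$V_b\le(\rho+\varepsilon)V^*\qquad\text{for all }b\le\kappa'\ell.$$

*These instances have unit values and equal engageability, and their landing distribution may be chosen arbitrarily.*

Propositions 2 and 4 together give

$$\inf_{R,\,K,\,\ell\ge2}\ \ \liminf_{V^*\to\infty\text{ in }\mathcal I(R,K,\ell)}\ \frac{V_0}{V^*}=\rho.$$

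Thus in long visits the past path adds at most about 48 percent to the value. The worst case already occurs when articles differ only in clickability. Bounded differences in engageability, topic and value do not increase this figure.

### 3.3 The role of the content space

**Proposition 5 (No guarantee for general attractions)** *For every $\varepsilon>0$ there is an $\ell$ for which there are instances with unit values, unrestricted attractions and arbitrarily large $V^*$, on which $V_0\le\varepsilon V^*$.*

In these instances an unread article can lead only to one that the reader has already seen. Bounded content spaces exclude such dead ends, because a large catalog contains many nearly interchangeable articles.

## 4 Concluding remarks

We have determined the worst-case value of the reader's past path at both ends of the range of visit lengths. It is of order $\bar p/\ell$ when clicks are rare. In long visits through a bounded content space it is a factor $1/\rho$, and the memory needed to recover it is linear in the number of links.

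These results have limits. The additive constants are large, so Propositions 2 and 3 describe what is possible in long visits and do not offer a design for typical traffic. We do not determine the exact ratio for a fixed $\ell$, for visits of intermediate length, or under position effects. It also remains open whether (1) with one topic admits a constant guarantee that is uniform over all parameter ranges and visit lengths.

## A Auxiliary analysis

### A.1 The constant

**Lemma 1** *Equation (2) has a unique solution $D:[0,\infty)\to(0,1]$, and $3/8\le D(0)\le1/2$. Define*

$$u(t)=\int_0^t\frac{ds}{s+D(s)},\qquad L(v)=\int_0^\infty(v-u(t))^+\,dt.$$

*If $E$ is a unit exponential random variable, then*

$$\mathbb E\,e^{-L(u(t)+E)}=\rho e^{-t}\qquad\text{for all }t\ge0.\tag{3}$$

**Proof.** Write $f(t,D)$ for the right side of (2). Since $\partial f/\partial D\ge1$, two distinct solutions separate exponentially. Hence at most one solution has values in $(0,1]$.

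For a positive trial function $D=1-a/s$ with $s=t+c$, the difference $f(t,D)-D'$ has the sign of

$$s^2(s-a)-a(s+1)\big(s^2+(1-c)s-a\big).$$

For $a=1$ and $c=8/5$ this equals $-(7s^2-8s-5)/5$, which is negative for $s\ge8/5$. Call this trial function $\underline D$. For $a=(\sqrt5-1)/2$ and $c=2a$ it equals $a^2(s-1/a)^2(s+a^2)\ge0$. Call this one $\overline D$. We have $\underline D\le\overline D<1$, $\underline D(0)=3/8$ and $\overline D(0)=1/2$.

By comparison, the solution that equals $\overline D$ at time $N$ stays between $\underline D$ and $\overline D$ on $[0,N]$. A subsequential limit as $N\to\infty$ is the required solution.

The function $u$ is an increasing bijection of $[0,\infty)$. Put $p=u^{-1}$ and $r(t)=t+D(t)$. Then $L'=p$ and $p'=r(p)$, and (2) reads $r'=(1+r)(r-t)/r$. Therefore

$$\big(\log(1+p')\big)'=p'-p=(p-L)'.$$

Since $1+p'(0)=1/\rho$, we obtain $\rho(1+p')=e^{p-L}$. Equivalently, the derivative of $\rho e^{-v-p(v)}$ is $-e^{-v-L(v)}$. Integrating over $[u(t),\infty)$ and multiplying by $e^{u(t)}$ gives (3). ■

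### A.2 A deterministic upper bound

Let $h_{xy}=1/(\ell\phi_{xy})$, and define

$$U=\max\ \sum_{t=1}^m w_{x_t}\prod_{s=2}^t\frac1{1+h_{x_{s-1}x_s}},\tag{4}$$

where the maximum is over sequences of $m\le T$ distinct articles.

**Lemma 2** *For every landing distribution, $V^*\le U$.*

**Proof.** Consider a state with host $x$, optimal value $V>0$, and an optimal assortment $A$ of unread articles. Let $v_y$ be $w_y$ plus the optimal value after a click on $y$. The Bellman equation rearranges to

$$V=\sum_{y\in A}\phi_{xy}(v_y-V).$$

Some $y\in A$ therefore has $\ell\phi_{xy}(v_y-V)\ge V$, that is, $V\le v_y/(1+h_{xy})$. Repeat the argument from $y$ until the remaining value is zero. This produces a sequence of at most $T$ distinct articles. Dropping the first factor $1/(1+h_{xy})$ gives the bound. ■

### A.3 Grouping articles into blocks

Fix $R$, $K$, $\ell$ and $\delta\in(0,1)$, and put $M=\delta^{-1/2}$ and $\theta=e^{2\delta}$. We consider instances in $\mathcal I(R,K,\ell)$ with $U\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ are uniform over these instances and may depend on the fixed parameters. The symbol $\varepsilon_\delta$ denotes quantities that depend only on $\delta$ and vanish as $\delta\to0$.

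Let $\bar h=\max_{x,y}h_{xy}$. Any two of the $h_{xy}$ differ by a factor of at most $e^{6R}$, so (4) gives $U\le e^R(1+e^{6R}/\bar h)$. Thus $\bar h=O(1/U)$. Also $n\ge e^{-R}U$. A page with at least one unread link loses the reader with probability at most $\ell\bar h=o(1)$.

Partition the articles into $d\le K(1+2R/\delta)^3$ *types*, so that within a type the topic is constant and each of $\beta$, $\gamma$ and $\log w$ varies by at most $\delta$. For a fixed integer $q$, we use the following terms.

- A *block* is a set of $q$ articles of one type.
- For blocks $B$ and $B'$, $w(B)$ is the least value in the type of $B$, and $h(B,B')$ is the largest $h_{xy}$ with $x$ and $y$ in the types of $B$ and $B'$ respectively.
- A *ring* is a sequence of between $1$ and $d$ blocks, read cyclically. Its *cost* is the sum of $h(B,B')$ over cyclically consecutive blocks.

**Lemma 3** *There is an integer $J=J(R,\ell,\delta)$ with the following property. Fix $q$, and let $H$ be a set of articles of bounded size. For large $U$ there are numbers $0=t_0<\dots<t_J\le M$ and nonempty sequences of rings $\mathcal C_1,\dots,\mathcal C_J$. Their blocks are disjoint, avoid $H$, and contain at most $T$ articles in total. Writing $\Delta_k=t_k-t_{k-1}$ and $W_k=q\sum_{B\in\mathcal C_k}w(B)$, we have:*

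1. *$\ell\Delta_k\le\delta$ and $W_k\le\delta U$.*
2. *The total cost of the rings in $\mathcal C_k$ is at most $(\theta\Delta_k+o(1))/q$.*
3. *Consecutive rings in $\mathcal C_k$ have the same sequence of types, with at most $d^2$ exceptions.*
4. *$\sum_kW_ke^{-t_k}\ge(1-\varepsilon_\delta-o(1))U$.*

**Proof.** Take a maximizer in (4), and let $\Lambda_t=\sum_{s=2}^th_{x_{s-1}x_s}$. The product in (4) lies between $e^{-\Lambda_t}$ and $e^{-(1-\bar h)\Lambda_t}$.

Let $m'$ be the last index with $\Lambda_{m'}\le M$. The remaining suffix is itself feasible in (4), so it contributes at most $e^{-M/2}U$ once $\bar h\le1/2$. Hence

$$\sum_{t\le m'}w_{x_t}e^{-\Lambda_t}\ge(1-e^{-M/2}-o(1))U.\tag{5}$$

In particular $m'\to\infty$. The left side of (5) is at most $U$, so $m'\le e^{M+R}U$. Consequently $m'\bar h$ is bounded in terms of $R$ and $M$.

Cut the first $m'$ articles into $J$ segments whose lengths differ by at most one. Let $t_k$ be the value of $\Lambda$ at the end of segment $k$. For sufficiently large $J$, each segment has $\ell\Delta_k\le\delta$ and total value at most $\delta U$. This gives part 1, because $\mathcal C_k$ will use only articles of segment $k$.

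Delete the articles of $H$ from segment $k$, and join its end to its beginning. The types of the remaining articles form a closed walk. Measured by the largest $h_{xy}$ between consecutive types, this walk costs at most $\theta\Delta_k+(|H|+1)\bar h$.

The arc multiplicities of the walk form an integer circulation on $d$ vertices. Repeatedly subtract a simple cycle until one of its arcs disappears. This expresses the circulation as a sum of at most $d^2$ simple cycles with integer multiplicities.

From a cycle of multiplicity $\lambda$, form $\lfloor\lambda/q\rfloor$ rings with that sequence of types, and list them consecutively. The segment has enough articles of each type to fill these rings, and at most $qd^3$ articles are left over. Thus $\mathcal C_k$ is nonempty, and parts 2 and 3 hold.

Finally, $W_k$ is at least $e^{-\delta}$ times the value of segment $k$, less $O(1)$. Within the segment, $t_k\le\Lambda_t+\delta$. Part 4 now follows from (5). ■

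### A.4 Sampling and concentration

**Lemma 4 (Maurey)** *Let $\mathcal M$ be a family of assortments, and let $\tau$ be a convex combination of their indicator vectors. For each integer $k\ge1$, some average $\hat\tau$ of $k$ such vectors, with repetition allowed, satisfies $\|\tau-\hat\tau\|_2^2\le\ell/k$. There are at most $[e(1+|\mathcal M|/k)]^k$ such averages.*

**Proof.** Sample $k$ vectors independently according to the convex weights. Each has squared norm at most $\ell$, so the expected squared error is at most $\ell/k$. The number of multisets is $\binom{|\mathcal M|+k-1}{k}$, which is at most the stated bound. ■

We also use two standard consequences of Hoeffding's (1963) bound. A sum of $n$ independent indicators deviates from its mean by $\lambda$ in a given direction with probability at most $e^{-2\lambda^2/n}$. The expected maximum of $\mathcal N$ such sums exceeds their largest mean by at most $\sqrt{(n/2)\log\mathcal N}$.

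## B Proofs

**Proof of Proposition 1.** For $T=1$ a link graph is optimal, so assume $T\ge2$. We may also assume that the claimed factor is positive. Put $\sigma(z)=z/(1+z)$ and $\zeta=\bar p^2/(1-\bar p)$.

Let $\Phi_y$ be the largest total attraction on page $y$ of an assortment avoiding $y$. Let $\Phi_{y,x}$ be the same quantity for assortments avoiding both $y$ and $x$. Put $p_y=\sigma(\Phi_y)$.

On each page $x$, show an assortment $A_x\not\ni x$ that is an optimal first action for a two-click visit starting at $x$. Let $v_x$ be the optimal two-click value, and let $P_x$ be the click probability of $A_x$. Then $p_x\le v_x\le(1+\bar p)P_x$. The attraction of $A_x$ therefore falls short of $\Phi_x$ by at most

$$\frac{p_x}{1-p_x}-\frac{p_x}{1+\bar p-p_x}\le\zeta.$$

Suppose the reader moves from her landing page $x$ to $y$. Take an assortment attaining $\Phi_{y,x}$, drop its weakest link if it is full, and add $x$. This shows that

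$$\Phi_y\ge\phi_{yx}+(1-1/\ell)\Phi_{y,x}.$$

Whether or not $x\in A_y$, the unread links on page $y$ thus have attraction at least $(1-1/\ell)\Phi_{y,x}-\zeta$. The function $\sigma$ is concave and $1$-Lipschitz, so the second click has probability at least $\sigma(\Phi_{y,x})-\bar p/\ell-\zeta$. Since $P_x\le v_x$, the graph earns at least $v_x(1-\bar p/\ell-\zeta)$.

Under any policy, clicks after the second contribute at most $p_x\zeta$. Hence $v_x$ is at least $1-\zeta$ times the optimal value from $x$. Multiplying the two factors and averaging over $x$ proves the inequality.

For sharpness, fix $\eta\in(0,1)$ and let $T=2$. Take $\ell+1$ leading articles with attraction $\bar p/(\ell(1-\bar p))$ on every page, and one further article with $1-\eta$ times that attraction. Let $\nu$ be uniform on the leading articles. Then

$$V^*\ge\bar p+(1-\eta/\ell)\bar p^2-O(\bar p^3).$$

Suppose some leading page of a link graph fails to show the other $\ell$ leading articles. The graph then earns at most $\bar p-\eta\bar p/(\ell(\ell+1))+O(\bar p^2)$, which is less than $\bar p$ for small $\bar p$. Otherwise it earns $\bar p+(1-1/\ell)\bar p^2+O(\bar p^3)$. Therefore

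$$V_0/V^*\le1-(1-\eta)\bar p/\ell+O(\bar p^2),$$

and $\eta$ is arbitrary. ■

**Proof of Proposition 2.** We use the conventions of Appendix A.3. Choose an integer $r$ such that

$$J(\ell+2)(1+e^{-4R})^{-r}\le\delta.$$

Let $H$ consist of the $J(\ell+2)\big(1+r(J\ell+1)\big)$ articles with the smallest landing probabilities. Then $\nu(H)\le|H|/n=o(1)$. Apply Lemma 3 with this set $H$ and with $q=\ell$.

*Step 1: chains.* Concatenate the rings of $\mathcal C_k$ into one sequence of blocks, called chain $k$. By parts 2 and 3 of Lemma 3,

$$\ell\sum h(B,B')\le\theta\Delta_k+o(1),$$

where the sum is over consecutive blocks of the chain. Every page of a nonfinal block shows the whole next block.

A pass along the chain reads one article from each block and earns at least $W_k/\ell$. If the next block $B'$ has at least $j$ unread articles, then $\Phi\ge j/(\ell h(B,B'))$. Since $\Phi/(1+\Phi)\ge e^{-1/\Phi}$, a pass that finds at least $j$ unread articles in each block is completed with probability at least

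$$\exp\{-\theta\Delta_k/j-o(1)\}.\tag{6}$$

*Step 2: the schedule.* Draw independent unit exponentials $E_{k,1},\dots,E_{k,\ell}$ for each $k$. Give chain $k$ one pass at each virtual time $u(t_k)+E_{k,j}$. Number all $J\ell$ passes in order of virtual time.

Charge the successive passes of a chain $1/\ell,1/(\ell-1),\dots,1$, and let $Z_k(v)$ be the total charge of chain $k$ up to time $v$. After time $u(t_k)$, whenever $j\ge1$ passes remain, the next one occurs at rate $j$ and is charged $1/j$. Hence $\mathbb EZ_k(v)\le(v-u(t_k))^+$. Because $u$ is increasing,

$$\sum_k\Delta_k\,\mathbb EZ_k(v)\le L(v).\tag{7}$$

*Step 3: priority lists.* To give a page $x^0$ the *list* $(y_1,\dots,y_m)$, reserve $mr$ articles $x^1,\dots,x^{mr}$ of $H$ for its exclusive use. For $0\le i<mr$, page $x^i$ shows the two links

$$\{x^{i+1},\ y_{\lfloor i/r\rfloor+1}\}.$$

Suppose the reader reaches $x^0$, having landed outside $H$, and let $y_j$ be the first unread article on the list. The reserved articles are unread, since they can be reached only from $x^0$. Unless she leaves, she follows them until $y_j$ is offered, and it is then offered up to $r$ times.

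On a common host, any two attractions differ by a factor of at most $e^{4R}$. She therefore exits the run at $y_j$ with probability at least

$$1-(1+e^{-4R})^{-r}-o(1).\tag{8}$$

*Step 4: the graph.* Reserve further articles $z_1,\dots,z_{J\ell}$ of $H$, one for each pass. Also reserve two articles $e_k$ and $s_k$ for each chain. Write $\mathbf z=(z_1,\dots,z_{J\ell})$, and let $f(k)$ be the number of the first pass of chain $k$. Complete the graph as follows.

---

**Link assignment.**

1. Each page in the last block of chain $k$ has the list $(e_k,\mathbf z)$.
2. Page $z_{f(k)}$ has the list $(e_k,\mathbf z)$.
3. Page $e_k$ has the list $(z_{f(k)},s_k)$.
4. Page $s_k$ shows the first block of chain $k$. So does each page $z_i$, $i\ne f(k)$, whose pass belongs to chain $k$.
5. Each page outside the chains and outside $H$ shows $\{z_1\}$.
6. All remaining pages show nothing.

---

There are $J(\ell+2)$ lists, each of length at most $J\ell+1$, so $H$ is large enough. We now trace a reader who does not leave and for whom every list works as intended.

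Suppose she lands outside the chains and outside $H$. She goes to $z_1$. When she reaches $z_{f(k)}$, she continues through $e_k$ and $s_k$ into chain $k$. The other pages $z_i$ lead directly into their chains. At the end of any pass, $e_k$ has been read, so she goes to the first unread article of $\mathbf z$. She thus makes all the passes in order.

Suppose instead that she lands inside chain $k_0$. She follows that chain to its end, and then visits $e_{k_0}$, then $z_{f(k_0)}$, and then the first unread article of $\mathbf z$. Her partial pass has replaced the first scheduled pass of chain $k_0$, and she makes all the other passes in order.

In both cases no block is entered more than $\ell$ times, counting the landing page. She therefore never meets a block with no unread article.

*Step 5: the value.* Fix a landing page outside $H$, and ignore the horizon for now. Consider a chain $k$ that does not contain the landing page, and its pass at time $v=u(t_k)+E_{k,j}$.

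Each list is used at most once. By (8), the lists together contribute a factor of at least $1-\delta-o(1)$ to the probability of completing this pass. The boundedly many clicks that start the visit or enter a chain contribute a factor $1-o(1)$. By (6) and $\ell\Delta_k\le\delta$, chain $k$ and the landing chain each contribute a factor of at least $e^{-\theta\delta-o(1)}$.

Multiplying these conditional bounds, the pass is completed with probability at least

$$(1-\varepsilon_\delta-o(1))\exp\Big\{-\theta\sum_{k'\ne k}\Delta_{k'}Z_{k'}(v)\Big\}.$$

The processes $Z_{k'}$ with $k'\neq k$ are independent of $v$. Apply Jensen's inequality conditionally on $v$, and use (7). Then apply Jensen's inequality again, and use (3). The expectation of the exponential above is at least

$$\mathbb E\,e^{-\theta L(u(t_k)+E_{k,j})}\ \ge\ (\rho e^{-t_k})^\theta\ \ge\ e^{-(\theta-1)(M+1)}\rho e^{-t_k}.$$

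The prefactor on the right is $1-\varepsilon_\delta$, because $(\theta-1)(M+1)=O(\sqrt\delta)$.

Sum over the $\ell$ passes of each chain. Omitting the landing chain loses at most $\delta U$, so part 4 of Lemma 3 gives an expected value of at least $(1-\varepsilon_\delta-o(1))\rho U$. These passes involve at most $T+|H|$ clicks, so imposing the horizon loses only $O(1)$.

Average over $\nu$, using $\nu(H)=o(1)$, and fix the best realization of the exponentials. This gives a deterministic link graph, and

$$V_0\ge(1-\varepsilon_\delta-o(1))\rho U.$$

For small $\delta$ there is consequently a constant $C$ such that $V_0\ge(\rho-\varepsilon)U$ whenever $U\ge C$. Lemma 2 gives the proposition in that case. When $U<C$, it gives $V^*<C$, and the claim is trivial. ■

**Proof of Proposition 3.** Apply Lemma 3 with $H=\emptyset$ and $q=\ell\lceil1/\delta\rceil$. Take the rings in order, and send the reader around each one $q-\ell$ times.

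One bit of the cookie records whether a click has occurred. On the landing page, the policy shows $\ell$ articles of the first block. Afterwards the host identifies the current ring and block, and at most $dq$ further bits mark the articles clicked in that ring. The policy shows $\ell$ unmarked articles of the next block. After $q-\ell$ rounds it shows $\ell$ articles of the first block of the next ring, and resets the marks on entering that ring.

This uses at most $\kappa\ell$ bits, where $\kappa=d\lceil1/\delta\rceil+1$ does not depend on $\ell$. It involves at most $T$ clicks.

The only read article that can be shown is the landing page. This happens on at most $q$ steps, each of which still has $\ell-1\ge1$ unread links. Every other step from a block $B$ to a block $B'$ has $1/\Phi\le h(B,B')$. By part 3 of Lemma 3, all but boundedly many moves between rings have the same cost as closing the preceding ring.

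By part 2, the reader completes the rounds of $\mathcal C_1,\dots,\mathcal C_k$ with probability at least $e^{-\theta t_k-o(1)}$. The rounds of $\mathcal C_k$ earn at least $(1-\delta)W_k$. Since $(\theta-1)t_k\le(\theta-1)M=\varepsilon_\delta$, part 4 gives

$$V_{\kappa\ell}\ge(1-\varepsilon_\delta-o(1))U.\tag{9}$$

Lemma 2 completes the proof as before. ■

**Proof of Proposition 4.** Put $g(t)=e^{-u(t)}$ and $I=\int_0^\infty g(t)e^{-t}dt$. Fix $\varepsilon'>0$, and choose $t^*$ such that

$$\int_0^{t^*}g(t)e^{-t}dt\ge(1-\varepsilon')I.$$

Let $Q=\int_0^{t^*}g$ and $N=n/Q$. For $y=0,\dots,n$, define $a_y$ by $N\int_0^{a_y}g=y$, and put $g_y=g(a_y)$. Take articles $1,\dots,n$ with

$$w\equiv1,\qquad T=\infty,\qquad\phi_{xy}=Ng_y/\ell.$$

This instance belongs to $\mathcal I(u(t^*),1,\ell)$, with $\alpha=\log(N/\ell)$, $\beta\equiv0$, $\mu\equiv0$ and $\gamma_y=\log g_y$.

*Step 1: the optimum.* We have $h_{xy}=1/(Ng_y)$ and $a_{y+1}-a_y\ge1/(Ng_y)$. Along the sequence $1,\dots,n$, the sum of the $h$'s up to article $y$ is therefore at most $a_y+O(1/N)$. A Riemann sum gives $U\ge(1-\varepsilon'-o(1))NI$ as $n\to\infty$.

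Inequality (9) holds for every $\delta$ and every landing distribution. Hence, for fixed $\ell$,

$$V^*\ge(1-\varepsilon'-o(1))NI.\tag{10}$$

*Step 2: exposures.* Let $\xi,E_1,\dots,E_n$ be independent unit exponentials, and run the visit in continuous time. Every displayed article, read or unread, accumulates exposure $\tau_y$ at rate $N/\ell$. An unread article is clicked when $g_y\tau_y$ reaches $E_y$. The reader leaves at time $\xi$. By memorylessness, this reproduces the logit probabilities.

The number of clicks is at most

$$F(\tau)=\#\{y:E_y\le g_y\tau_y\},$$

evaluated at the final exposure vector. A $b$-bit policy uses a family $\mathcal M$ of at most $n2^b$ assortments. Given $\xi=s$, the final exposure vector is $Ns/\ell$ times a convex combination of their indicator vectors.

Define

$$\Psi(s)=\max\Big\{\sum_y(1-e^{-g_y\tau_y}):\ \tau\ge0,\ \sum_y\tau_y\le Ns\Big\}.$$

Fix $s_0\ge1\ge\eta>0$, and condition on $\xi=s\le s_0$. Apply Lemma 4 with $k=\lceil Ns_0^2/(\ell\eta^3)\rceil$, and rescale by $Ns/\ell$. We obtain a deterministic set of $\mathcal N$ vectors such that every possible final exposure vector $\tau$ has an approximation $\hat\tau$ in this set with $\|\tau-\hat\tau\|_2^2\le\eta^3N$.

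At most $\eta N$ coordinates then differ by more than $\eta$, so

$$F(\tau)\le F(\hat\tau+\eta\mathbf 1)+\eta N.$$

For fixed $\hat\tau$, the variable $F(\hat\tau+\eta\mathbf 1)$ is a sum of $n$ independent indicators. Its mean is at most $\Psi(s)+\eta n$, because $g_y\le1$. For large $n$ we have $k\le2Ns_0^2/(\ell\eta^3)$ and $n/k\le Q\ell$. Lemma 4 then gives

$$\log\mathcal N\le\frac{2Ns_0^2}{\eta^3}\cdot\frac{b+\log(e(1+Q\ell))}{\ell}.$$

Use the bound on expected maxima from Appendix A.4 when $\xi\le s_0$, and bound the number of clicks by $n$ otherwise. This yields

$$\frac{V_b}N\le\frac{\mathbb E\Psi(\xi)}N+Qe^{-s_0}+\eta(1+Q)+\sqrt{\frac{Qs_0^2}{\eta^3}\cdot\frac{b+\log(e(1+Q\ell))}{\ell}}.\tag{11}$$

Choose $s_0$ large, then $\eta$ small, and then $\kappa'$ small and $\ell_0$ large. The last three terms sum to at most $\varepsilon'I$ whenever $\ell\ge\ell_0$ and $b\le\kappa'\ell$.

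*Step 3: bounding $\Psi$.* The function $L$ is an increasing bijection of $[0,\infty)$. For $v\ge0$, define

$$\psi_v(z)=\max_{\tau\ge0}\big(1-e^{-z\tau}-e^{-v}\tau\big).$$

This function is nonnegative and nondecreasing in $z$. At $z=g(t)$, the maximizer is $(v-u(t))^+/g(t)$.

On $[a_{y-1},a_y]$ we have $g(t)\ge g_y$, and $Ng$ has integral one over this interval. Weak duality therefore gives

$$\begin{aligned}
\Psi(L(v))&\le e^{-v}NL(v)+\sum_y\psi_v(g_y)\\
&\le e^{-v}NL(v)+N\int_0^\infty g(t)\psi_v(g(t))\,dt\\
&=N\int_0^\infty g(t)\big(1-e^{-(v-u(t))^+}\big)\,dt.
\end{aligned}$$

Set $v=L^{-1}(\xi)$, and let $E$ be an independent unit exponential. By (3),

$$\mathbb E\big[1-e^{-(v-u(t))^+}\big]=\mathbb P\big(L(u(t)+E)\le\xi\big)=\rho e^{-t}.$$

Thus $\mathbb E\Psi(\xi)\le\rho NI$, and (11) gives $V_b\le(\rho+\varepsilon')NI$. Comparing with (10), for small $\varepsilon'$ and large $n$, proves the proposition. ■

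**Proof of Proposition 5.** Fix a small $\eta>0$, put $s_0=\log(1/\eta)$, and choose an integer $m\ge s_0/\eta$. There is one landing page, and there are $N$ stories. Each story consists of $m$ teasers and $r$ installments. Let $\ell=mN$ and $T=\infty$.

Call the landing page and the last installments *junctions*. The attractions are as follows.

- On a junction, every teaser has attraction $1/m$.
- On a teaser, the first installment of its story has infinite attraction.
- On a nonfinal installment, the next installment has infinite attraction.
- All other attractions are zero.

There are finitely many deterministic policies, and each host has at most one infinite attraction. Finite positive attractions therefore approximate all policy values arbitrarily well, and it suffices to treat this limiting instance.

Use the continuous-time representation from the previous proof, with time passing only on junctions. A displayed teaser $y$ accumulates exposure $\tau_y$ at unit rate, and it *fires* when $\tau_y$ reaches $mE_y$.

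Consider the policy that shows all teasers of unstarted stories and follows each story to its end. It starts each story at rate one, and hence before time $\xi$ with probability $1/2$. Thus

$$V^*\ge(r+1)N/2.$$

Now fix a link graph. A second click on a teaser of the same story ends the visit. At the final exposure vector $\tau$, at most one story therefore has two fired teasers. If $F_1$ stories have a fired teaser, the number of clicks is at most $(r+1)F_1+1$.

When $\xi\le s_0$, the vector $\tau/s_0$ is a convex combination of at most $N+2$ indicator vectors, namely those of the junctions' assortments and of the empty set. Apply Lemma 4 with $k=\lceil\sqrt N\rceil$, and rescale by $s_0$. As $N\to\infty$, we obtain $e^{o(N)}$ deterministic vectors $\hat\tau$, one of which is within $\eta$ of $\tau$ in all but $o(N)$ coordinates.

For fixed $\hat\tau$ and a story $i$, put

$$\lambda_i=\frac1m\sum_{y\text{ a teaser of }i}(\hat\tau_y-\eta)^+.$$

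Each teaser contributes at most $s_0/m\le\eta$ to $\lambda_i$. There are two cases.

- If $\lambda_i\ge3\eta$, the teasers split into two groups that each contribute at least $\eta$. At exposure $(\hat\tau-\eta\mathbf 1)^+$, two of them fire with probability at least $(1-e^{-\eta})^2$.
- If $\lambda_i<3\eta$, then at exposure $\hat\tau+\eta\mathbf 1$ some teaser fires with probability at most $5\eta$.

Different stories fire independently at fixed exposures. By Hoeffding's bound and a union bound, the following holds for all $\hat\tau$ with probability $1-o(1)$. If at least $\eta N$ stories have $\lambda_i\ge3\eta$, then $\Omega(N)$ stories have two firings at the lower exposure. Otherwise, at most $7\eta N$ stories have a firing at the upper exposure.

The first alternative is impossible for the vector that approximates $\tau$, since $\tau$ would then have $\Omega(N)-o(N)$ stories with two firings. Hence $F_1\le7\eta N+o(N)$ on this event when $\xi\le s_0$. Since $\mathbb P(\xi>s_0)=\eta$, we get

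$$\mathbb EF_1\le(8\eta+o(1))N,$$

uniformly over link graphs and over $r$.

For a sufficiently large fixed $N$, it follows that $V_0\le17\eta V^*$ for every $r$. Take $\eta<\varepsilon/17$. Letting $r$ grow makes $V^*$ arbitrarily large while $\ell$ stays fixed. ■
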